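# Random Features with Moment Matching of Unbounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random feature maps make kernel methods scalable, and their accuracy is set by the way the frequencies are sampled. Shen, Yang, and Wang (2017) showed that matching two moments of $m$ frequencies lowers the variance of the Gaussian kernel estimator by a constant factor. In this paper, we keep their equal-weight feature map and give two samplers that match an unbounded number of moments. In dimension $d$, let $\kappa=\ln m/\ln(e+d/\ln m)$. For $\ln m\ll d=m^{o(1)}$, we prove that the best possible gain over Monte Carlo in mean squared error, at bounded distances, lies between $\kappa^{(1-o(1))\kappa}$ and $\kappa^{(2+o(1))\kappa}$. When $d$ exceeds every power of $\ln m$, an unbiased sampler attains the upper value, and no feature map of the same size does better. It follows that the gain is unbounded exactly when $d=m^{o(1)}$, at least polynomial in $m$ exactly when $d\le(\ln m)^{O(1)}$, and superpolynomial exactly when $d\le(\ln m)^{1+o(1)}$.

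## 1 Introduction

Kernel methods learn nonlinear structure with linear algorithms, but their cost grows quickly with the number of training points. Random features (Rahimi and Recht 2007) avoid this cost by replacing the kernel with an explicit inner product. For the Gaussian kernel $k(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2/2)$ on $\mathbb R^d$, one chooses frequencies $\mathbf w_1,\dots,\mathbf w_m$ and sets

$$\mathbf Q(\mathbf x)=\frac1{\sqrt m}\big(e^{-i\mathbf x^\top\mathbf w_1},\dots,e^{-i\mathbf x^\top\mathbf w_m}\big),\qquad k(\mathbf x,\mathbf y)\approx\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle. \tag{1}$$

Other bandwidths follow by rescaling the data. Throughout, $\mathbf c=\mathbf x-\mathbf y$ and $s=\|\mathbf c\|^2$. Independent standard normal frequencies give the variance $V_{MC}=(1-e^{-s})/m$.

Shen, Yang, and Wang (2017) center and whiten the sample, so that its first two moments are exact. Their main result (Theorem 2 with Corollaries 1 and 2) identifies this estimator asymptotically with a second-order control variate estimator, and gives

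$$V_{MM}=\frac1m\Big(1-e^{-s}\big(1+s+\tfrac12s^2\big)\Big)+o(m^{-1}). \tag{2}$$

This gain survives in high dimensions, but it is only a constant factor. The same is true of orthogonal random features. Quasi-Monte Carlo features improve the rate, but their guarantees deteriorate rapidly with $d$.

We ask how much can be gained for given $m$ and $d$, and prove three results.

1. With $m\approx C^n\binom{d+n+1}{n}$ frequencies, small rotations of an independent sample match all moments up to order $n$. The error is within a factor $C^n$ of that of order-$n$ control variates, in every dimension (Theorem 1).
2. A sampler built from a random Goppa code reaches comparable accuracy with $m\approx(n^{O(1)}d)^{n/2}$ frequencies, each of which is exactly Gaussian (Theorem 2).
3. A lower bound holds for all feature maps into $\mathbb C^m$, whether of Fourier type or not (Theorem 3).

Together they give the optimality statements of the abstract (Theorem 4 and Corollary 1).

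## 2 Background and Related Work

This section fixes the error criterion and the standard tools, and then reviews earlier samplers.

### Monte Carlo Method

Let $h_l$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. For $\mathbf c=\sqrt s\,\mathbf u$ with $\|\mathbf u\|=1$,

$$e^{-i\mathbf c^\top\mathbf w}=e^{-s/2}\sum_{l\ge0}\frac{(-i\sqrt s)^l}{\sqrt{l!}}\,h_l(\mathbf u^\top\mathbf w). \tag{3}$$

Optimal control variates of order $n$ remove the terms $1\le l\le n$ and leave the variance

$$V_{CV}^{(n)}=\frac{e^{-s}}m\sum_{l>n}\frac{s^l}{l!}.$$

Formula (2) is the case $n=2$. Control variates do not define a feature map, so they serve only as a benchmark.

Fix $R>0$ and assume $d\ge2$. We define

$$\mathcal E(m,d)=\inf\ \sup_{\|\mathbf c\|\le R}\ \mathbb E\Big|\frac1m\sum_{j=1}^me^{-i\mathbf c^\top\mathbf w_j}-e^{-s/2}\Big|^2,\qquad G(m,d)=\ln\frac1{m\,\mathcal E(m,d)}.$$

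The infimum runs over all joint laws of the frequencies, and the criterion includes any bias. Up to an additive constant, $G$ is the logarithm of the best possible gain over Monte Carlo.

We write $C$ for absolute constants that may change from line to line, and $\|\cdot\|_r$ for $L^r$ norms of random variables. We use two standard inequalities.

**Theorem 0.**

(a) (Hypercontractivity; O'Donnell 2014.) *A real polynomial $p$ of degree at most $l$ in independent standard normal variables, or in independent uniform signs, satisfies $\|p\|_r\le(r-1)^{l/2}\|p\|_2$ for $r\ge2$.*

(b) (Symmetrization and contraction; Ledoux and Talagrand 1991.) *Let $X_j$ be i.i.d., let $\varepsilon_j$ be independent uniform signs, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. For a separable class of integrable real functions $f$,*

$$\mathbb E\sup_f\Big|\frac1m\sum_j\psi(f(X_j))-\mathbb E\psi(f(X_1))\Big|\le4\,\mathbb E\sup_f\Big|\frac1m\sum_j\varepsilon_jf(X_j)\Big|.$$

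### Related Work

Several samplers improve the constant in $V_{MC}$. They include orthogonal features (Yu et al. 2016), spherical-radial rules (Munkhoeva et al. 2018), and the norm couplings of Reid et al. (2025), who pose the search for the best coupling as a multi-marginal transport problem. Liu (2025) extends (2) to general integrands, still with two moments. Eguchi (2026) cancels the first-order error for a given downstream task.

Other samplers improve the rate in low dimensions. Quasi-Monte Carlo features (Yang et al. 2014) reach squared error $m^{-2}$ up to logarithmic factors whose exponents grow with $d$ (Huang, Sun, and Huang 2024; Huang and Huang 2025). The closest work on high orders is by Dao, De Sa, and Ré (2017). They show that a rule with nonnegative weights that is exact to even degree $n$ has error at most $3(eR^2/n)^{n/2}$, and such rules exist with $\binom{d+n}{n}$ nodes. This bound lacks the Monte Carlo factor $m^{-1/2}$, which is the dominant factor when $d$ is large. Equal-weight Gaussian designs of fixed degree are studied by Dillon (2025).

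Our proofs borrow several ideas. Moving well-spread points to an exact design follows Bondarenko, Radchenko, and Viazovska (2013) and Kane (2015). Sloan and Womersley (2009) showed that well-spread stationary points of a moment residual on the sphere are designs. The Gaussian rotation is the device of Maurey and Pisier (Pisier 1986). Binary codes give $n$-wise independence with exponent $n/2$ (Alon, Babai, and Itai 1986), and Kuperberg (2006) applied this to cubature through sums of signs. Randomized orthogonal arrays go back to Owen (1992). Our code estimate is the classical counting argument for Goppa codes (MacWilliams and Sloane 1977), and Lemma 3 is a quantitative form of the expansion of Cornish and Fisher (1938).

## 3 Methodology

We describe the two samplers, state their guarantees, and then discuss their scope. All proofs are in the Appendix.

### Moment Matching

The first sampler matches the moments of the lifted vector $(\mathbf w,\|\mathbf w\|^2)\in\mathbb R^{d+1}$. The extra coordinate is what lets the analysis keep the factor $1/m$. Put $D_n=\binom{d+n+1}{n}$ and $C_0=10^{12}$. Let $V_n$ be the space of functions of $\mathbf w$ that are real polynomials of degree at most $n$ in $(\mathbf w,\|\mathbf w\|^2)$ and have Gaussian mean zero. Then $\dim V_n\le D_n$, and the members of $V_n$ have degree at most $N=2n$ in $\mathbf w$.

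**Algorithm 1: Moment matching by rotations**

1. **Input:** $d$ and $m\ge C_0D_1$. Let $n$ be the largest integer with $C_0^nD_n\le m$, and put $\eta=1/(50N^3)$.
2. Draw independent $\mathbf a_j,\mathbf b_j\sim\mathcal N(\mathbf 0,I_d)$ for $j\le m$. Set $\mathbf w_j(t)=\mathbf a_j\cos t+\mathbf b_j\sin t$.
3. For any basis $\{p_\alpha\}$ of $V_n$, find a stationary point $\boldsymbol\theta$ on the box $[-\eta,\eta]^m$ of
$$J(\boldsymbol\theta)=\frac12\sum_\alpha\Big(\frac1m\sum_jp_\alpha(\mathbf w_j(\theta_j))\Big)^2.$$
4. Draw an independent Haar orthogonal matrix $O$.
5. **Output:** the map (1) with frequencies $O\mathbf w_j(\theta_j)$.

Stationary means that $\nabla J(\boldsymbol\theta)^\top(\boldsymbol\theta'-\boldsymbol\theta)\ge0$ for all $\boldsymbol\theta'$ in the box. Every local minimum qualifies.

The second sampler matches the moments of underlying random signs, and then converts the signs to Gaussians by an almost linear map. Given an even $n\ge4$, put $b=n^{15}$ and $B=b^2$. For $B$ signs $\varepsilon_{r,t}$ and $b$ numbers $v_r\in[-1,1]$, define

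$$Z=\sqrt{\frac3b}\sum_{r=1}^b\Big(\sum_{t=1}^b2^{-t}\varepsilon_{r,t}+2^{-b}v_r\Big),\qquad T=\Phi^{-1}(F(Z)). \tag{4}$$

Here $\Phi$ is the standard normal distribution function, and $F$ is the distribution function of $Z$ under independent uniform inputs. Under such inputs each bracket is uniform on $[-1,1]$, and $T$ is exactly $\mathcal N(0,1)$.

**Algorithm 2: Moment matching by codes**

1. **Input:** $d$, $m$ and $n$. Let $q$ be the power of two in $[Bd,2Bd)$, and put $m_0=q^{n/2}$. Fix a subset of $\mathbb F_q$ split into $d$ groups of $B$ elements.
2. Draw $\zeta$ uniformly among the elements of $\mathbb F_{m_0}$ of degree exactly $n/2$ over $\mathbb F_q$. Draw an independent uniform sign $\varepsilon_a^0$ for each $a$ in the subset.
3. For each $x\in\mathbb F_{m_0}$, set $\varepsilon_a(x)=\varepsilon_a^0(-1)^{\operatorname{Tr}(x/(\zeta-a))}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.
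4. For each $x$, form one frequency. Its $i$-th coordinate is (4), applied to the $i$-th group of signs and to fresh uniform variables $v_r$.
5. Run steps 2–4 independently $\lfloor m/m_0\rfloor$ times, and fill the remaining places with independent standard normal vectors.
6. **Output:** the map (1) with these frequencies.

We denote the two kernel estimators by $E_{RM}$ and $E_{CM}$.

### Theoretical Analysis

The first theorem carries the link between moment matching and control variates from order two to every order.

**Theorem 1.** *With probability at least $1-2^{-n}$ over step 2 of Algorithm 1, the following holds for every stationary point $\boldsymbol\theta$. We have $J(\boldsymbol\theta)=0$, and for all $\mathbf c$ with $s\le n$,*

$$\mathbb E_O\big|E_{RM}-e^{-s/2}\big|^2\le\frac1m\Big(\frac{Cs}n\Big)^{n+1}.$$

Since $mV_{CV}^{(n)}\ge e^{-n}(s/(n+1))^{n+1}$ for $s\le n$, the right side is at most $C^nV_{CV}^{(n)}$ for a larger absolute constant $C$. The second theorem halves the exponent of $d$ in the sample size and removes the bias.

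**Theorem 2.** *Let $n$ be even and larger than an absolute constant, and let $m\ge(n^{33}d)^{n/2}$. Every frequency of Algorithm 2 has law $\mathcal N(\mathbf 0,I_d)$, so $E_{CM}$ is unbiased. For all $\mathbf c$ with $\bar s:=\max(s,1)\le n$,*

$$\operatorname{Var}(E_{CM})\le\frac1m\Big(\frac{C\bar s}n\Big)^n.$$

The third theorem limits what any construction can achieve.

**Theorem 3.** *Let $\mathbf Q:\mathbb R^d\to\mathbb C^m$ be any random map, and let $t$ satisfy $\binom dt\ge4m$. There are $\mathbf x,\mathbf y$ with $\|\mathbf x-\mathbf y\|\le R$ and*

$$\mathbb E\big(\operatorname{Re}\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle-k(\mathbf x,\mathbf y)\big)^2\ge\frac1{8m}\big(1-e^{-R^2/(2t)}\big)^{2t}.$$

Combining the three gives our main result.

**Theorem 4.** *Let $m\to\infty$ with $d=d(m)=m^{o(1)}$, and put $\kappa=\ln m/\ln(e+d/\ln m)$.*

(a) *If $d=O(\ln m)$, then $\mathcal E\le m^{-\Omega(\ln\ln m)}$.*

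(b) *If $d/\ln m\to\infty$, then $(1-o(1))\,\kappa\ln\kappa\le G\le(2+o(1))\,\kappa\ln\kappa$.*

(c) *If $\ln d/\ln\ln m\to\infty$, then*
$$\mathcal E=\frac1m\,\kappa^{-(2+o(1))\kappa}.$$
*This rate is attained with exactly Gaussian frequencies, and no random map into $\mathbb C^m$ improves on it.*

**Corollary 1.** *For any sequence $d=d(m)$, as $m\to\infty$:*

(i) *$m\mathcal E\to0$ if and only if $d=m^{o(1)}$.*

(ii) *$\mathcal E\le m^{-1-\Omega(1)}$ if and only if $d\le(\ln m)^{O(1)}$.*

(iii) *$\mathcal E$ decays faster than every power of $m$ if and only if $d\le(\ln m)^{1+o(1)}$.*

**Corollary 2.** *If $d=(\ln m)^{\beta+o(1)}$ with $\beta>1$ fixed, then*

$$m^{-1-\frac2{\beta-1}-o(1)}\le\mathcal E\le m^{-1-\max\{\frac1{\beta-1},\,\frac2{\beta+33}\}+o(1)}.$$

### Discussions

Both samplers change only the frequencies in (1) and do not look at the data. The cost of evaluating the features is therefore unchanged, and the approximate Gram matrix remains positive semidefinite with unit diagonal. For data of diameter at most $R$, summing the bounds over all pairs bounds its expected squared Frobenius error.

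The results have three limits. First, for polylogarithmic $d\gg\ln m$ we determine $G$ only up to a factor of at most $2+o(1)$. Second, we claim no optimality when $d=O(\ln m)$. In fixed dimension, Gauss–Hermite rules with unequal weights converge faster than the bound in Theorem 4(a). Third, the constants are large and have not been optimized, so the theorems describe growth rates and do not predict performance at practical sample sizes.

## 4 Comparisons

We report no experiments. Table 1 compares proved guarantees when $d=(\ln m)^\beta$. Against the bound for polynomially exact rules, Algorithm 1 gains a factor $m^{1-o(1)}$ and needs no weights. For $\beta<2$ it also passes the exponent $2$ that quasi-Monte Carlo features attain in fixed dimension.

**Table 1:** Exponent $\alpha$ in the squared error bound $m^{-\alpha+o(1)}$, for $\beta>1$.

| Method | Equal weights | $\alpha$ |
|---|---|---|
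| Monte Carlo, orthogonal features, two-moment matching | yes | $1$ |
| Polynomially exact rules (Dao, De Sa, and Ré 2017) | no | $1/(\beta-1)$ |
| Algorithm 1 | yes | $1+1/(\beta-1)$ |
| Algorithm 2 | yes | $1+2/(\beta+33)$ |
| Limit for all feature maps (Theorem 3) | not required | $1+2/(\beta-1)$ |

## 5 Conclusions and Discussions

Moment matching of growing order turns the constant gain in (2) into an unbounded gain, in every range of dimensions where this is possible. Beyond polylogarithmic dimension, the logarithm of the gain is optimal, including its leading constant. The exact exponent in Corollary 2 remains open, as does the extension to other shift-invariant kernels.

## Appendix: Proofs

### A. Proof of Theorem 1

Write $\int\cdot\,d\tau$ for the normalized average over $[0,2\pi]$. If $p$ has degree at most $l$, then $g(t)=p(\mathbf w_j(t))$ is a trigonometric polynomial of degree at most $l$. With $K_l(t)=\sum_{|\nu|\le l}e^{i\nu t}$, we therefore have

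$$g^{(r)}(t)=\int K_l^{(r)}(t-\tau)\,g(\tau)\,d\tau,\qquad|K_l^{(r)}|\le(2l+1)l^r. \tag{5}$$

For each fixed $t$, the vectors $\mathbf w_j(t)$ and $\mathbf w_j'(t)$, $j\le m$, are independent and standard normal.

**Lemma 1.** *With probability at least $1-2^{-n-1}$, every stationary point satisfies $J=0$.*

*Proof.* Let $\mathcal P=\{p\in V_n:\|p\|_1=1\}$. Hölder's inequality and Theorem 0(a) give $\|p\|_2^3\le\|p\|_1\|p\|_4^2\le3^N\|p\|_1\|p\|_2^2$. So $\|p\|_2\le9^n$ on $\mathcal P$. Expanding in an orthonormal basis of $V_n$ and using the Cauchy–Schwarz inequality,

$$\mathcal R:=\mathbb E\sup_{p\in\mathcal P}\Big|\frac1m\sum_j\varepsilon_jp(\mathbf a_j)\Big|\le9^n\sqrt{D_n/m}\le(9\cdot10^{-6})^n.$$

For $p\in\mathcal P$ write $g_j(t)=p(\mathbf w_j(t))$, and define

$$\xi_0=\sup_p\Big|\frac1m\sum_jg_j(0)\Big|,\qquad\xi_1=\sup_p\Big|\frac1m\sum_j|g_j'(0)|-\mathbb E|g_1'(0)|\Big|,$$

$$\xi_2=\int\sup_p\Big|\frac1m\sum_j|g_j(\tau)|-1\Big|\,d\tau.$$

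Theorem 0(b) gives $\mathbb E\xi_0\le4\mathcal R$ and $\mathbb E\xi_2\le4\mathcal R$. Together with (5), it gives $\mathbb E\xi_1\le12N^2\mathcal R$. By Markov's inequality, the event

$$\xi_0\le\eta/10,\qquad\xi_1\le1/10,\qquad\xi_2\le1$$

fails with probability at most $2200N^3\mathcal R$. Since $N^3\le8^n$, this is at most $2^{-n-1}$.

The law of $g_1'(t)$ does not depend on $t$, and $p$ has mean zero. Hence

$$\frac\pi2\,\mathbb E|g_1'(0)|\ge\mathbb E|p(\mathbf b_1)-p(\mathbf a_1)|\ge\|p\|_1=1.$$

On the event above, using (5) again, every $p\in\mathcal P$ therefore satisfies

$$\frac1m\sum_jg_j(0)\le\frac\eta{10},\qquad\frac1m\sum_j|g_j'(0)|\ge\frac12,\qquad\frac1m\sum_j\sup|g_j''|\le6N^3. \tag{6}$$

Suppose that $\boldsymbol\theta$ is stationary and $J(\boldsymbol\theta)>0$. Let $r_\alpha=m^{-1}\sum_jp_\alpha(\mathbf w_j(\theta_j))$, and let $p\in\mathcal P$ be a positive multiple of $\sum_\alpha r_\alpha p_\alpha$. Then $m^{-1}\sum_jg_j(\theta_j)$ is a positive multiple of $\sum_\alpha r_\alpha^2$, so it is positive.

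Stationarity says that $g_j'(\theta_j)(t-\theta_j)\ge0$ for all $j$ and $|t|\le\eta$. Take $t=-\eta\operatorname{sign}g_j'(0)$. Taylor's formula, first at $\theta_j$ and then at $0$, gives

$$g_j(\theta_j)\le g_j(t)+2\eta^2\sup|g_j''|\le g_j(0)-\eta|g_j'(0)|+\tfrac52\eta^2\sup|g_j''|.$$

By (6), the average over $j$ is at most $\eta/10-\eta/2+15N^3\eta^2=-\eta/10$. This is a contradiction. ∎

It remains to show that the rotations do not inflate the unmatched moments. For $\mathbf u$ on the unit sphere, equipped with its uniform probability measure, put

$$e_l(\mathbf u)=\frac1m\sum_jh_l(\mathbf u^\top\mathbf w_j(\theta_j)).$$

**Lemma 2.** *With probability at least $1-2^{-n-1}$, every $\boldsymbol\theta$ with $J(\boldsymbol\theta)=0$ satisfies*

$$\|e_l\|_2\le5\cdot12^l\,(4C_0)^{(n+1)/2}\,m^{-1/2}\qquad\text{for all }l>n.$$

*Proof.* Let $Y$ be a homogeneous harmonic polynomial of degree $\nu$. For a standard normal vector $\mathbf g$, the mean value property gives $\mathbb E[e^{\mathbf g^\top\mathbf w}Y(\mathbf g)]=e^{\|\mathbf w\|^2/2}Y(\mathbf w)$. Compare the terms of degree $l$ in $\mathbf w$, and use $\mathbb E\|\mathbf g\|^{2r}=2^r(d/2)_r$, where $(\cdot)_r$ is the rising factorial. For $l=\nu+2a$ with $a\ge0$ an integer, this yields the Funk–Hecke formula

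$$\mathbb E_{\mathbf u}\big[(\mathbf u^\top\mathbf w)^lY(\mathbf u)\big]=\lambda_{l,\nu}\|\mathbf w\|^{2a}Y(\mathbf w),\qquad\lambda_{l,\nu}=2^{-l}\binom la\frac{(\nu+a)!}{(d/2)_{\nu+a}}. \tag{7}$$

For all other $l$ the left side is zero.

Fix $l>n$. For a function $v$ on the sphere, let $f_v(\mathbf w)=\mathbb E_{\mathbf u}[v(\mathbf u)h_l(\mathbf u^\top\mathbf w)]$. This is a polynomial of degree at most $l$ with Gaussian mean zero. By (7), $f_Y$ has degree at most $(l+\nu)/2$ in $(\mathbf w,\|\mathbf w\|^2)$. So $f_Y\in V_n$ whenever $l+\nu\le2n$, and then $J=0$ forces $e_l\perp Y$.

Thus $e_l$ lies in the span $\mathcal H_l$ of the harmonics of degrees $\nu\le l$ with $\nu\equiv l\pmod 2$ and $(l+\nu)/2\ge n+1$. By duality and (5),

$$\|e_l\|_2\le M_l:=(2l+1)\int\sup_v\frac1m\sum_j|f_v(\mathbf w_j(\tau))|\,d\tau,$$

where $v$ ranges over the unit ball of $\mathcal H_l$. The variable $M_l$ does not depend on $\boldsymbol\theta$.

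For standard normal $\mathbf w$ and unit vectors $\mathbf u,\mathbf u'$, we have $\mathbb E[h_l(\mathbf u^\top\mathbf w)h_l(\mathbf u'^\top\mathbf w)]=(\mathbf u^\top\mathbf u')^l$. So $\|f_v\|_2^2$ is at most the largest eigenvalue $\lambda_{l,\nu}$ occurring on $\mathcal H_l$. For $d\ge2$ the ratio $r!/(d/2)_r$ is nonincreasing in $r$. Therefore

$$\|f_v\|_2^2\le\frac{(n+1)!}{(d/2)_{n+1}}\le\frac{4^{n+1}(n+1)!}{(d+2)_{n+1}}=\frac{4^{n+1}}{D_{n+1}}\le\frac{(4C_0)^{n+1}}m.$$

The last step uses the maximality of $n$. Moreover, $\mathbb E\,h_l(\mathbf u^\top\mathbf w)^2=1$ and the Cauchy–Schwarz inequality give

$$\mathbb E\sup_v\Big|\frac1m\sum_j\varepsilon_jf_v(\mathbf a_j)\Big|\le m^{-1/2}.$$

Theorem 0(b) and $2l+1\le3^l$ now give $\mathbb EM_l\le5\cdot3^l(4C_0)^{(n+1)/2}m^{-1/2}$. By Markov's inequality, $M_l\le4^l\,\mathbb EM_l$ for all $l>n$, except with probability at most $\sum_{l>n}4^{-l}\le2^{-n-1}$. ∎

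*Proof of Theorem 1.* Work on the events of both lemmas. The case $s=0$ is trivial. Otherwise $\mathbf u=O^\top\mathbf c/\sqrt s$ is uniform on the sphere. Since $J=0$, we have $e_l=0$ for $1\le l\le n$. By (3) and Lemma 2,

$$\big(\mathbb E_O|E_{RM}-e^{-s/2}|^2\big)^{1/2}\le\frac{5(4C_0)^{(n+1)/2}}{\sqrt m}\sum_{l>n}\frac{(12\sqrt s)^l}{\sqrt{l!}}.$$

The Cauchy–Schwarz inequality gives $\sum_{l\ge0}x^l/\sqrt{l!}\le\sqrt2\,e^{x^2}$ for $x\ge0$. As $s\le n$, the sum above is at most $(s/n)^{(n+1)/2}\sqrt2\,e^{144n}$. Squaring proves the theorem. ∎

### B. Proof of Theorem 2

Throughout this part, $n$ exceeds a sufficiently large absolute constant. In Lemmas 3 and 4, all inputs of (4) are independent and uniform.

**Lemma 3.** *For $0\le l\le2n$, the variable $T$ is within $L^2$ distance $n^{-2l}$ of a polynomial of degree at most $l$ in the $B$ signs.*

*Proof.* The case $l=0$ holds because $\|T\|_2=1$. Put $A=n^3$, so that $b=A^5$, and let $\varphi=\Phi'$.

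*Step 1: an entire approximation of $F$.* The characteristic function of $Z$ is $\phi(t)=(\sin y/y)^b$ with $y=t\sqrt{3/b}$. For complex $|t|\le b^{1/4}$, it equals $e^{-t^2/2}(1+O(|t|^4/b))$. So the odd entire function $\chi(t)=(\phi(t)e^{t^2/2}-1)/t$ satisfies $|\chi(t)|\le CA^{-2}$ for $|t|\le4A$. Define

$$H(z)=\frac i{2\pi}\int_{-3A}^{3A}e^{-itz-t^2/2}\chi(t)\,dt.$$

This function is entire, and real on the real line. For real $z$, Fourier inversion shows that the same integral over all of $\mathbb R$ equals $F(z)-\Phi(z)$. For real $y$, we have $|\sin y/y|\le e^{-y^2/6}$ when $|y|\le\pi$, and $|\sin y/y|\le1/|y|$ otherwise. Hence

$$|F(x)-\Phi(x)-H(x)|\le C(e^{-9A^2/2}+\pi^{-b})\le Ce^{-4A^2}\qquad(x\in\mathbb R). \tag{8}$$

Now let $|z|\le A$, and write

$$e^{z^2/2}H(z)=\frac i{2\pi}\int_{-3A}^{3A}e^{-(t+iz)^2/2}\chi(t)\,dt.$$

Move the path to the line $\operatorname{Im}t=-\operatorname{Re}z$, adding two vertical sides of length at most $A$. The new path lies in $|t|\le4A$. On its horizontal part, $t+iz$ is real. On its vertical sides, $|\operatorname{Re}(t+iz)|\ge2A$ and $|\operatorname{Im}(t+iz)|\le A$, so the exponential has modulus at most $e^{-3A^2/2}$. It follows that $|H(z)/\varphi(z)|\le CA^{-2}$.

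*Step 2: an analytic quantile map.* The equation $\Phi(z+\Delta)=\Phi(z)+H(z)$ is equivalent to

$$\Delta=\frac{H(z)}{\varphi(z)}+\int_0^\Delta\big(1-e^{-zv-v^2/2}\big)\,dv.$$

For $|z|\le A$, the right side maps the disc $|\Delta|\le1/(4A)$ into itself and is a $\frac12$-contraction there. The iterates from $0$ converge uniformly in $z$. Their limit $\Delta(z)$ is analytic for $|z|<A$, real for real $z$, and bounded by $1$. Since $\Phi'\ge\varphi(A)$ on $[-A,A]$, estimate (8) gives

$$|\Phi^{-1}(F(x))-x-\Delta(x)|\le e^{-A^2}\qquad(-A/2\le x\le A/2). \tag{9}$$

*Step 3: truncation.* For $1\le l\le2n$, let $P_l$ be the Taylor polynomial of degree $l$ of $z+\Delta(z)$ at $0$. By Cauchy's estimates, the $r$-th coefficient of $\Delta$ has modulus at most $A^{-r}$, and $|\Delta'|\le1$ for $|z|\le A/2$.

Let $Z_0$ be $Z$ with all $v_r$ set to zero. It is linear in the signs, has variance at most $1$, and satisfies $|Z-Z_0|\le\sqrt{3b}\,2^{-b}\le e^{-A^2}$. On the event $|Z_0|\le A/4$, (9) gives

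$$|T-P_l(Z_0)|\le3e^{-A^2}+2(|Z_0|/A)^{l+1}.$$

By Hoeffding's inequality, the complementary event has probability at most $2e^{-A^2/32}$. By Theorem 0(a), $\|Z_0\|_r\le\sqrt r$ for $r\ge2$, and hence $\|P_l(Z_0)\|_4\le4$. Applying Hölder's inequality on the complementary event, we obtain

$$\|T-P_l(Z_0)\|_2\le2\big(\sqrt{2l+2}/A\big)^{l+1}+Ce^{-A^2/128}\le n^{-2l}.\qquad∎$$

Let $T^{(1)},\dots,T^{(d)}$ be independent copies of $T$. Put $X=\sum_ic_iT^{(i)}$, $f=e^{-iX}$ and $\rho=\sqrt{n/\bar s}\in[1,\sqrt n]$.

**Lemma 4.** *For $t\in\{n,2n\}$, the variable $f$ is within $L^2$ distance $3e^{5n}\rho^{-t}$ of a polynomial of degree at most $t$ in the $Bd$ signs.*

*Proof.* Let $T_l$ be the orthogonal projection of $T$ onto the span of the products of exactly $l$ distinct signs. Then $T_0=0$. By Lemma 3, $\|T_l\|_2\le n^{-2(l-1)}$ for $1\le l\le2n$, and $\|T-\sum_{l\le2n}T_l\|_2\le n^{-4n}$.

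Put $X_l=\sum_ic_iT_l^{(i)}$ and $\tilde X=\sum_{l=1}^{2n}X_l$. The summands for different $i$ are independent and centered, so

$$\|X_l\|_2\le\sqrt s\,n^{-2(l-1)},\qquad\|f-e^{-i\tilde X}\|_2\le\|X-\tilde X\|_2\le\sqrt s\,n^{-4n}\le\rho^{-t}.$$

Theorem 0(a) gives $\|X_l\|_{6n}\le\sqrt{6n\bar s}\;n^{-(l-1)}$. Consequently

$$\sum_{l=1}^{2n}\rho^l\|X_l\|_{6n}\le2\sqrt6\,n\le5n. \tag{10}$$

Replace $e^{-i\tilde X}$ by $\sum_{r\le t}(-i\tilde X)^r/r!$. By (10), the $L^2$ error is at most

$$\frac{\|\tilde X\|_{6n}^{t+1}}{(t+1)!}\le\frac{(5n/\rho)^{t+1}}{(t+1)!}\le e^{5n}\rho^{-t}.$$

Next, expand the powers and discard every product $X_{l_1}\cdots X_{l_r}$ with $l_1+\dots+l_r>t$. By Hölder's inequality and (10), the discarded terms have total $L^2$ norm at most $\rho^{-t}\sum_r(5n)^r/r!\le e^{5n}\rho^{-t}$. What remains has degree at most $t$. ∎

Let $\bar f=\sum_S\hat f(S)\prod_{a\in S}\varepsilon_a$ be the conditional expectation of $f$ given the signs, and let $f^\perp=f-\bar f$.

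**Lemma 5.** *The average of $e^{-i\mathbf c^\top\mathbf w}$ over the $m_0$ frequencies from steps 2–4 of Algorithm 2 has variance at most*

$$\frac1{m_0}\Big(\|f^\perp\|_2^2+\sum_{|S|>n}|S|\,|\hat f(S)|^2\Big).$$

*Proof.* Given $\zeta$ and $x$, the signs $\varepsilon_a(x)$ are independent and uniform. So each frequency is standard normal. Given all the signs, the $m_0$ values of $f^\perp$ are independent and centered. They contribute $\|f^\perp\|_2^2/m_0$ to the variance.

The average of $\prod_{a\in S}\varepsilon_a(x)$ over $x$ equals $\prod_{a\in S}\varepsilon_a^0$ if $\sum_{a\in S}(\zeta-a)^{-1}=0$, and equals zero otherwise. Let $\pi_S$ be the probability of the first case. By orthogonality of the products of the $\varepsilon_a^0$, the function $\bar f$ contributes $\sum_{S\ne\emptyset}\pi_S|\hat f(S)|^2$.

For $S\ne\emptyset$, let $\sigma(z)=\prod_{a\in S}(z-a)$. The first case occurs exactly when $\sigma'(\zeta)=0$. The polynomial $\sigma'$ is nonzero because $\sigma$ has simple roots. In characteristic two it contains only even powers. Thus $\sigma'=\omega^2$ for a nonzero $\omega\in\mathbb F_q[z]$ of degree less than $|S|/2$.

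If $|S|\le n$, then $\omega(\zeta)\ne0$ because $\zeta$ has degree $n/2$, and so $\pi_S=0$. In general, $\zeta$ is uniform on a set of at least $m_0-2\sqrt{m_0}\ge m_0/2$ elements, and so $\pi_S\le|S|/m_0$. ∎

*Proof of Theorem 2.* The marginal laws were identified in the proof of Lemma 5. Lemma 4 says that

$$\|f^\perp\|_2^2+\sum_{|S|>t}|\hat f(S)|^2\le9e^{10n}\rho^{-2t}\qquad(t=n,\,2n).$$

The function $\bar f$ is a product over the $d$ groups of signs. The squared coefficients of the $i$-th factor sum to at most $1$. Those indexed by nonempty sets sum to at most $\operatorname{Var}(e^{-ic_iT})\le c_i^2$. Since $|S|$ is at most $B$ times the number of groups that $S$ meets,

$$\sum_S|S|^2|\hat f(S)|^2\le B^2(s+s^2).$$

Split the sum in Lemma 5 at $|S|=2n$, and apply the Cauchy–Schwarz inequality to the upper part. The bracket in Lemma 5 is then at most

$$18n\,e^{10n}\rho^{-2n}+3e^{5n}\rho^{-2n}B\sqrt{s+s^2}\le(C\bar s/n)^n.$$

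The independent blocks therefore contribute at most $(C\bar s/n)^n/m$ to $\operatorname{Var}(E_{CM})$. The fewer than $m_0$ remaining frequencies contribute at most $m_0/m^2$. This is at most $n^{-n}/m$, because $m_0\le(2n^{30}d)^{n/2}\le n^{-n}m$. ∎

### C. Proof of Theorem 3

Choose $4m$ distinct subsets $S\subset\{1,\dots,d\}$ of size $t$, and put $\mathbf x_S=R(2t)^{-1/2}\mathbf 1_S$. All pairwise distances are at most $R$. With $\gamma=e^{-R^2/(2t)}$, the Gram matrix is

$$\mathbf K_{S,S'}=\gamma^{\,t-|S\cap S'|}=\gamma^t\sum_U(\gamma^{-1}-1)^{|U|}\,\mathbf 1[U\subset S]\,\mathbf 1[U\subset S'].$$

Each set $U$ contributes a positive semidefinite matrix, and the sets of size $t$ together contribute $(1-\gamma)^tI$. So all eigenvalues of $\mathbf K$ are at least $(1-\gamma)^t$.

The matrix $\hat{\mathbf K}=(\operatorname{Re}\langle\mathbf Q(\mathbf x_S),\mathbf Q(\mathbf x_{S'})\rangle)$ has rank at most $2m$, so its null space has dimension at least $2m$. Applying $\mathbf K-\hat{\mathbf K}$ to an orthonormal basis of that space gives $\|\mathbf K-\hat{\mathbf K}\|_F^2\ge2m(1-\gamma)^{2t}$. Take expectations and average over the $16m^2$ entries. ∎

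### D. Proofs of Theorem 4 and the Corollaries

Write $L=\ln m$ and $\Lambda=\ln(e+d/L)$, so that $\kappa=L/\Lambda$. The condition $d=m^{o(1)}$ gives $\kappa\to\infty$.

In Theorem 1, fix one successful draw and one minimizer of $J$, so that only $O$ is random. The bound of that theorem decreases in $n$ for large $n$, and $D_n\le(e(d+n+1)/n)^n$. Hence, for any integers $r\to\infty$,

$$\big(eC_0(d+r+1)/r\big)^r\le m\quad\Longrightarrow\quad G\ge(1-o(1))\,r\ln r. \tag{11}$$

*Proof of Theorem 4.* (a) If $d=O(L)$, then (11) applies with $r=\lfloor\alpha L\rfloor$ for a small fixed $\alpha>0$.

(b) Here $\Lambda\to\infty$. For fixed $\alpha>0$ and integers $r\sim\alpha\kappa$, we have $d/r\sim(d/L)\Lambda/\alpha$, and hence $\ln(d/r)\sim\Lambda$. So both $(d/r)^r$ and $(eC_0(d+r+1)/r)^r$ equal $m^{\alpha+o(1)}$.

For $\alpha<1$, (11) gives $G\ge(\alpha-o(1))\kappa\ln\kappa$. For $\alpha>1$, we eventually have $\binom dr\ge(d/r)^r\ge4m$, and Theorem 3 gives $G\le(2\alpha+o(1))\kappa\ln\kappa$. Let $\alpha\to1$ in both bounds.

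(c) Here $\kappa\sim L/\ln d$. Fix $\alpha\in(0,1)$ and take even integers $n\sim2\alpha\kappa$. Then $n=O(L)=d^{o(1)}$, so $(n^{33}d)^{n/2}=m^{\alpha+o(1)}$. Theorem 2 gives $G\ge(2\alpha-o(1))\kappa\ln\kappa$ with Gaussian marginals. Let $\alpha\to1$. The matching bound in (b) came from Theorem 3, so it holds for all feature maps. ∎

*Proof of Corollary 1.* By passing to subsequences, it suffices to treat three cases.

If $d=O(L)$, both sides of (i)–(iii) hold, by Theorem 4(a).

If $d\ge m^\delta$ for a fixed $\delta>0$, Theorem 3 applies with a fixed $t>1/\delta$ and bounds $m\mathcal E$ away from zero. Both sides of (i)–(iii) then fail.

In the remaining case, $d/L\to\infty$ and $d=m^{o(1)}$. Theorem 4(b) gives $G\to\infty$, and shows that $G/L$ is comparable to

$$\frac{\ln\kappa}\Lambda=\frac{\ln L}\Lambda-o(1).$$

This is bounded away from zero exactly when $\Lambda=O(\ln L)$, that is, when $d\le L^{O(1)}$. It tends to infinity exactly when $\Lambda=o(\ln L)$, that is, when $d\le L^{1+o(1)}$. ∎

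*Proof of Corollary 2.* Here $\kappa\ln\kappa\sim L/(\beta-1)$, so Theorem 4(b) gives the lower bound and the first term of the maximum. For the second term, fix $\alpha\in(0,1)$ and apply Theorem 2 with even $n\sim2\alpha L/((\beta+33)\ln L)$. Then $(n^{33}d)^{n/2}=m^{\alpha+o(1)}$ and $n\ln n\sim2\alpha L/(\beta+33)$. Let $\alpha\to1$. ∎
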